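# Optimal Oracle Complexity of Convex Fully Composite Optimization with the Ordinary Linear Minimization Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex composition $F(f(x))$ over a compact convex set that is accessible only through its ordinary linear minimization oracle (LMO). Here $F$ is a known Lipschitz convex function, $f$ is a smooth mapping with $n$ components, and linearizing $f$ underestimates the objective. Existing linearization methods reach the rates of smooth optimization by calling a stronger oracle, which minimizes the entire non-smooth linearization. We show that this oracle is unnecessary. If the assumptions on $f$ hold on the whole space and $f$ may be queried anywhere, a deterministic method finds an $\varepsilon$-solution with $O(1+\sqrt{LD^2/\varepsilon})$ Jacobians and

$$O\Big(1+\frac{LD^2}{\varepsilon}+n\ln\Big(1+\frac{G^2D^2}{n\varepsilon^2}\Big)\Big)$$

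ordinary LMO calls. Here $L$, $G$ and $D$ bound the curvature, the Lipschitz constant and the diameter. For $n\ge2$, $G\ge LD$ and unrestricted dimension, both counts are optimal among deterministic methods, up to absolute constants. If $f$ may be queried only at feasible points, we obtain the same rates in $\varepsilon$ for every fixed $n$. We count oracle calls only, and auxiliary convex problems are solved exactly.

## 1. Introduction

Our subject is the fully composite problem

$$\varphi^\star=\min_{x\in\mathcal X}\Big[\varphi(x)\stackrel{\rm def}{=}F(f(x),x)\Big].\tag{1}$$

The set $\mathcal X\subset\mathbb R^d$ is convex and compact. The outer function $F$ is convex, known and possibly non-differentiable. The inner mapping $f$ has $n$ smooth components and an expensive Jacobian.

Frank-Wolfe (FW) methods access $\mathcal X$ by minimizing linear functions over it (Frank and Wolfe, 1956; Jaggi, 2013). For smooth convex objectives, $O(\varepsilon^{-1/2})$ gradients and $O(\varepsilon^{-1})$ LMO calls suffice (Lan and Zhou, 2016). For general Lipschitz convex objectives, $\Omega(\varepsilon^{-2})$ LMO calls are necessary (Lan, 2013).

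Vladarean, Doikov, Jaggi and Flammarion (2023) recovered both smooth rates for convex problems of the form (1). To do so, they replaced the LMO with an oracle for

$$\operatorname*{Argmin}_{x\in\mathcal X}\ F(Ax+b,x)+\langle u,x\rangle .\tag{2}$$

This is a strong requirement. Over a nuclear norm ball, an LMO call computes one pair of singular vectors, whereas (2) with $F=\max$ is a semidefinite program. Simulating each call by a dual cutting-plane method leads to about $n\varepsilon^{-1}\ln(1/\varepsilon)$ LMO calls in total. It is therefore unclear how much of the improvement over $\varepsilon^{-2}$ comes from the structure of the objective, and how much comes from the oracle.

We show that the structure suffices. Measured in ordinary LMO calls, the whole nonlinear problem costs as much as *one* run of classical FW plus *one* solution of (2) to accuracy $\varepsilon$. This holds while the number of Jacobians stays optimal. Our contributions are the following.

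- We prove the bounds in the abstract when $f$ can be queried outside $\mathcal X$ and the assumptions of Section 2 hold (Theorem 4.4). If $F$ also depends on $x$ directly, with Lipschitz constant $G_0$, the LMO count gains the term $G_0^2D^2/\varepsilon^2$.
- We prove that every term in both counts is necessary for deterministic methods, when $n\ge2$, $G\ge LD$ and the dimension is unrestricted (Theorem 6.1). In this setting there is no trade-off between the two oracles.
- For programs with $m$ globally smooth convex constraints and a bounded Lagrange multiplier, we obtain $O(\varepsilon^{-1/2})$ Jacobians and $O(\varepsilon^{-1}+m\ln\varepsilon^{-1})$ LMO calls (Corollary 4.5).
- With feasible queries only, and $F$ independent of $x$, we implement the accelerated method of Vladarean et al. (2023) with $O(\varepsilon^{-1}+n\varepsilon^{-1/2}\ln\varepsilon^{-1})$ LMO calls (Theorem 5.1).

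The main difficulty is that the directions of non-smoothness move with the Jacobian, so work spent on one linearization need not help with the next. We handle it with a single volumetric potential that is carried through the accelerated iterations.

**Related Work.** Doikov and Nesterov (2022) gave a FW-type method for (1), and Vladarean et al. (2023) added acceleration and an affine-invariant analysis. These works assume an oracle for a non-smooth model over $\mathcal X$. So do the stochastic method of Chayti and Fakhouri (2026) and the abs-smooth method of Tadinada et al. (2026).

With the ordinary LMO, the dimension-free bound $O(\varepsilon^{-2})$ is known for Lipschitz objectives (Lan, 2013; Thekumparampil et al., 2020) and for functional constraints (Lan et al., 2021). From Thekumparampil et al. we borrow the use of two copies of the variable joined by a quadratic penalty. Their method also queries infeasible points.

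Cutting-plane methods give logarithmic dependence on the accuracy. Halbey et al. (2026) reuse LMO answers across iterations and minimize any Lipschitz convex function with $\tilde O(d^2)$ LMO calls. For saddle-point problems with a small dual block, Gladin et al. (2021) nest cutting planes and gradient methods, and Fomin and Gasnikov (2026) improve on the multiplicative cost of nesting. The latter treat projections as free.

Our potential is a penalized form of the inscribed ellipsoid of Tarasov, Khachiyan and Erlikh (1988). Theorem 3.2 adapts the volume reduction argument for that method (see also Khachiyan, 1990). Re-optimizing over all previous LMO answers goes back to Holloway (1974), and we accelerate with a monotone form of the scheme of Nesterov (1983). Table 1 compares the bounds.

| Reference | Convex class | # FO | # ordinary LMO | Observations |
|---|---|---|---|---|
| Lan and Zhou (2016) | smooth | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1})$ | |
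| Thekumparampil et al. (2020) | Lipschitz | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ | infeasible queries |
| Halbey et al. (2026) | Lipschitz | $\tilde O(d)$ | $\tilde O(d^2)$ | depends on $d$ |
| Vladarean et al. (2023) | $F(f(x))$ | $O(\varepsilon^{-1/2})$ | $\tilde O(n\varepsilon^{-1})$ | if (2) is simulated |
| **Theorem 5.1** | $F(f(x))$ | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1}+n\varepsilon^{-1/2}\ln\varepsilon^{-1})$ | feasible queries |
| **Theorem 4.4** | $F(f(x))$ | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1}+n\ln(1+\frac1{n\varepsilon^2}))$ | infeasible queries |
| **Theorem 6.1** | $F(f(x))$ | $\Omega(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1}+n\ln(1+\frac1{n\varepsilon^2}))$ | deterministic, $n\ge2$, $G\ge LD$ |

*Table 1: Oracle calls for functional residual $\varepsilon$, with $L,G,D$ fixed. A first-order (FO) call returns a (sub)gradient in the first three rows and a Jacobian in the others.*

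**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_A^2=\langle Ax,x\rangle$. A *weight vector* $\mu=(\mu_v)$ is a finitely supported family of nonnegative numbers indexed by $v\in\mathcal X$, with total mass $|\mu|$. For finite $V\subset\mathcal X$, the set $\Delta_V$ consists of the weight vectors of mass one supported on $V$. Such a vector $\alpha$ has mean $\bar\alpha=\sum_v\alpha_vv\in\mathcal X$. The unit mass at $v$ is $\mathbf 1_v$, and $x^\star$ is a solution of (1).

## 2. Problem Setup, Assumptions and Examples

A method is given $F$, a point $x_0\in\mathcal X$, a bound $D$ on the diameter of $\mathcal X$, the accuracy $\varepsilon$, and the constants below. It has two oracles.

- The **FO oracle** returns $f(z)$ and $\nabla f(z)\in\mathbb R^{n\times d}$ for any $z\in\mathbb R^d$.
- The **LMO** returns an arbitrary minimizer of $\langle g,\cdot\rangle$ over $\mathcal X$ for any $g\in\mathbb R^d$.

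It must return an *$\varepsilon$-solution*, meaning a point $x\in\mathcal X$ with $\varphi(x)\le\varphi^\star+\varepsilon$. Computations on data already collected are free (Nemirovski and Yudin, 1983). In our methods they consist of finite-dimensional convex programs.

Denote the linearization of the objective at $z$ by
$$m_z(x)=F\big(f(z)+\nabla f(z)(x-z),\,x\big).$$

**Assumption 1.** The function $F:\mathbb R^n\times\mathbb R^d\to\mathbb R$ is jointly convex, and $f:\mathbb R^d\to\mathbb R^n$ is differentiable.

**Assumption 2.** For some $L\ge0$ and all $x,z\in\mathbb R^d$,
$$m_z(x)\le\varphi(x)\le m_z(x)+\tfrac L2\|x-z\|^2 .\tag{3}$$

**Assumption 3.** For all $z\in\mathcal X$, $u\in\mathbb R^n$ and $x,e\in\mathbb R^d$,
$$|F(u+\nabla f(z)e,x)-F(u,x)|\le G\|e\|,\qquad |F(u,x+e)-F(u,x)|\le G_0\|e\| .$$

By (3), $\varphi=\sup_zm_z$ is convex. Vladarean et al. (2023) derive (3) on $\mathcal X$ when $F$ is monotone and subhomogeneous in its first argument and each $f_i$ is convex with an $L_i$-Lipschitz gradient. Their constant is $L=\sup_xF((L_1,\dots,L_n),x)$. We need (3) on all of $\mathbb R^d$, except in Section 5.

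Let $P_z$ be the orthogonal projector onto the row space of $\nabla f(z)$. Its rank is at most $n$. Since $\nabla f(z)e=\nabla f(z)P_ze$, the assumptions give
$$\varphi(z+e)\le\varphi(z)+G\|P_ze\|+G_0\|e\|+\tfrac L2\|e\|^2,\qquad z\in\mathcal X,\ e\in\mathbb R^d.\tag{4}$$
They also give $\varphi^\star\ge m_z(x^\star)\ge\varphi(z)-(G+G_0)D$ for every $z\in\mathcal X$.

**Example 1.** Let $F(u,x)=\max_iu_i$, and let each $f_i$ be convex with an $L$-Lipschitz gradient. The assumptions hold with $G_0=0$ and $G=\max_i\max_{z\in\mathcal X}\|\nabla f_i(z)\|$.

**Example 2.** Let $\varphi(x)=f_1(x)+h(Ax)$. Here $f_1$ is convex with an $L$-Lipschitz gradient, $h$ is convex and Lipschitz, and $A$ has $n-1$ rows. The assumptions hold with $f(x)=(f_1(x),Ax)$ and $G_0=0$, even if $h$ is not monotone.

## 3. The Basic Step

In the algorithms and proofs we rescale so that $D=1$. Each run of a method takes its starting point as the origin, so $\|v\|\le1$ on $\mathcal X$.

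The basic step uses one LMO call to decrease a quadratic that may be very steep in a few directions. For an integer $r\ge0$, the inverse Hessians of such quadratics, suitably scaled, lie in the convex set
$$\mathcal W_r=\{W:\ 0\prec W\preceq I,\ \operatorname{tr}(I-W)\le r\}.$$

Put $\hat v=(v,1)\in\mathbb R^{d+1}$ and $\hat W=\operatorname{diag}(W,0)$. For a nonzero weight vector $\mu$, define
$$U(\mu,W)=\max_{\Sigma\succ0}\Big\{h_W(\Sigma)-\sum_v\mu_v\|\hat v\|_\Sigma\Big\},\qquad h_W(\Sigma)=\tfrac12\big(\ln\det\Sigma-\operatorname{tr}(\hat W\Sigma)+d+1\big).\tag{5}$$
This quantity is large when the weighted points have little spread in the steep directions. Its relevant properties do not depend on $d$.

**Lemma 3.1.** *The maximum in (5) is attained at a unique $\Sigma$. The function $U$ is jointly convex and nonincreasing in $\mu$. If $W\in\mathcal W_r$, $B\ge r+1$ and $0<|\mu|\le B$, then:*

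*(a) $U(\mu,W)\ge-2B$ and $U(B\mathbf 1_0,W)\le-\frac12\ln\det W$.*

*(b) The maximizer satisfies $\sum_v\mu_v\|\hat v\|_\Sigma\le3B$.*

*(c) If $\mu'\ge\mu/4$, $W_1\in\mathcal W_r$ and $\operatorname{rank}(I-W_1)\le r$, then $U(\mu',\frac12(W+W_1))\le U(\mu,W)+5B$.*

For a tolerance $\delta>0$, we measure the distance from $y$ to $\operatorname{conv}V$ by
$$\Psi_V(y)=\min_{\alpha\in\Delta_V}R(\alpha,y),\qquad R(\alpha,y)=\frac{\delta B}{2}\|\bar\alpha-y\|_{W^{-1}}^2+\frac\delta B\,U(B\alpha,W).\tag{6}$$

**Theorem 3.2.** *Let $W\in\mathcal W_r$ and $B\ge r+1$. Let $\alpha$ attain the minimum in (6), and put $g=\delta BW^{-1}(\bar\alpha-y)$. Then $\Psi_V$ is convex and differentiable, with $\nabla\Psi_V(y)=-g$. Moreover, every $v\in\mathcal X$ with $\langle g,\bar\alpha-v\rangle\ge3\delta$ satisfies*
$$\Psi_{V\cup\{v\}}(y)\le\Psi_V(y)-\frac{\delta}{9B}.$$

Thus an LMO call at $g$ either certifies a FW gap of at most $3\delta$ or decreases the potential by a fixed amount. That amount does not depend on the smallest eigenvalue of $W$. Steepness enters only through the logarithm in Lemma 3.1(a).

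## 4. The Accelerated Method

**Anchors.** Fix $\tau>0$. By (4) and Young's inequality, every $z\in\mathcal X$ satisfies
$$\varphi(z+e)\le\varphi(z)+\tau+\tfrac M2\|e\|^2_{W(z)^{-1}}\quad\text{for all }e,\qquad W(z)\stackrel{\rm def}{=}(I+\rho P_z)^{-1},\tag{7}$$
for either of the parameter choices
$$\begin{aligned}
&\text{(I)}&& r=0,&& M=L+(G+G_0)^2/\tau,&&\rho=0;\\
&\text{(II)}&& r=n,&& M=L+G_0^2/\tau+n\tau,&&\rho=G^2/(n\tau^2).
\end{aligned}$$
In both cases $W(z)\in\mathcal W_r$ and $\operatorname{rank}(I-W(z))\le r$.

An *anchor* is a triple $(\pi,c,W)$, where $\pi$ is a weight vector of mass one, $W\in\mathcal W_r$, and
$$\varphi(\bar\pi+e)\le c+\tfrac M2\|e\|^2_{W^{-1}}\qquad\text{for all }e\in\mathbb R^d.$$
By (7), one FO call at $\bar\pi$ produces an anchor.

**Lemma 4.1.** *The componentwise average of two anchors is an anchor. For every anchor and all $x,y\in\mathbb R^d$,*
$$2\varphi\Big(\frac{\bar\pi+x}{2}\Big)\le c+\varphi(y)+\frac M2\|x-y\|^2_{W^{-1}} .\tag{8}$$

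Inequality (8) separates the two oracles. To improve an anchor by a constant factor, it suffices to minimize the right-hand side approximately over $x\in\mathcal X$ and $y\in\mathbb R^d$. The changing Jacobians concern only $y$. The variable $x$ sees a quadratic whose steep directions stay fixed.

**One stage.** Algorithm 1 performs this minimization. Its iterates are triples $(y_k,b_k,\alpha_k)$ with $b_k\ge\varphi(y_k)$, for which we write
$$\theta_k=b_k+\frac{\delta B}2\|\bar\alpha_k-y_k\|^2_{W^{-1}},\qquad \Phi_k=b_k+R(\alpha_k,y_k)=\theta_k+\frac\delta BU(B\alpha_k,W).$$

> **Algorithm 1:** $\mathrm{Stage}(\pi,c,W;\delta,B)$
>
> Set $K=1+\lfloor\sqrt{L/\delta}\rfloor$, $V=\operatorname{supp}\pi$ and $(y_0,b_0,\alpha_0)=(\bar\pi,c,\pi)$.
>
> **Round.** Set $u_0=0$. For $k=0,\dots,K-1$:
>
> 1. Call the FO oracle at $w_k=(1-\frac1K)y_k+\frac1Ku_k$. Let $\mathcal C_k$ be the closed convex hull of the point $(y_k,b_k)$ and the epigraph of $Q_k=m_{w_k}+\frac{\delta K^2}2\|\cdot-w_k\|^2$.
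> 2. Let $(y_{k+1},b_{k+1},\alpha_{k+1})$ minimize $b+R(\alpha,y)$ over $(y,b)\in\mathcal C_k$ and $\alpha\in\Delta_V$.
> 3. Call the LMO at $g=\delta BW^{-1}(\bar\alpha_{k+1}-y_{k+1})$, obtaining $v$. If $\langle g,\bar\alpha_{k+1}-v\rangle>3\delta$, add $v$ to $V$ and go back to step 2.
> 4. Set $u_{k+1}=\operatorname{argmin}_{u\in\mathbb R^d}\big\{m_{w_k}(u)-\langle g,u\rangle+\frac{\delta K}2\|u-u_k\|^2\big\}$.
>
> If $\Phi_0-\Phi_K>\delta$, run another round from $(y_K,b_K,\alpha_K)$, keeping $V$. Otherwise return $\alpha_k$ for the index $1\le k\le K$ with the smallest $\theta_k$.

The previous iterate is always feasible in step 2. Consequently momentum never increases $\Phi$, and all additions to $V$ are paid for by one decreasing quantity.

**Proposition 4.2.** *Let Assumptions 1–3 hold, and let $(\pi,c,W)$ be an anchor with $c\le\varphi^\star+14\delta$. Suppose that $B\ge\max\{r+1,M/\delta,K\}$. Then Algorithm 1 terminates, and its output $\alpha$ satisfies*
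$$\varphi\big(\tfrac12(\bar\pi+\bar\alpha)\big)\le\varphi^\star+\tfrac{19}2\delta .$$
*It makes at most $K\omega/B$ FO calls and at most $10\,\omega$ LMO calls, where*
$$\omega=30B+U(B\pi,W)-U(B\alpha,W)>0 .$$

**Linking the stages.** Resetting $U$ after every stage would cost an extra logarithmic factor. We instead average the old anchor with the new one, so that Lemma 3.1(c) preserves the progress made so far.

> **Algorithm 2:** Accelerated Method
>
> **Input:** the accuracy $\varepsilon$, a bound $\varepsilon_0\ge\varphi(0)-\varphi^\star$, and choice (I) or (II) with $\tau=\varepsilon/14$.
>
> Let $S\ge1$ be the least integer with $13\tau(8/7)^S\ge\varepsilon_0$. Set
> $$N=\frac M\tau+r\ln(1+\rho)+(r+1)S,\qquad\delta_s=\tau\Big(\frac87\Big)^{S-s},\qquad B_s=r+1+N\sqrt{\frac\tau{\delta_s}} .$$
> Start from $(\pi_0,c_0,W_0)=(\mathbf 1_0,\varphi(0)+\tau,W(0))$. For $s=0,\dots,S-1$:
>
> 1. Compute $\alpha=\mathrm{Stage}(\pi_s,c_s,W_s;\delta_s,B_s)$, and call the FO oracle at $z=\frac12(\bar\pi_s+\bar\alpha)$.
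> 2. Set $\pi_{s+1}=\frac34\pi_s+\frac14\alpha$, $\ c_{s+1}=\frac12(c_s+\varphi(z)+\tau)$ and $W_{s+1}=\frac12(W_s+W(z))$.
>
> Return $\bar\pi_S$.

**Proposition 4.3.** *Under Assumptions 1–3, Algorithm 2 returns an $\varepsilon$-solution after $O(N)$ LMO calls and $O(1+\sqrt{(L+\varepsilon_0)/\varepsilon})$ FO calls.*

Using choice (I) for low accuracy and choice (II) for high accuracy gives the main result. Define
$$\mathcal J=1+\sqrt{\frac{LD^2}\varepsilon},\qquad \mathcal T=1+\frac{LD^2}\varepsilon+\frac{G_0^2D^2}{\varepsilon^2}+n\ln\Big(1+\frac{G^2D^2}{n\varepsilon^2}\Big).$$

**Theorem 4.4.** *Let Assumptions 1–3 hold, with FO queries allowed on all of $\mathbb R^d$. For every $\varepsilon>0$, at most four runs of Algorithm 2 produce an $\varepsilon$-solution of (1), using $O(\mathcal J)$ FO calls and $O(\mathcal T)$ LMO calls in total. The hidden constants are absolute.*

For $G_0=0$ and fixed $L,G,D$, both rates of smooth optimization therefore persist for $n$ as large as $\varepsilon^{-1}/\ln\varepsilon^{-1}$. For larger $n$, the LMO count rises to at most $O(\varepsilon^{-2})$, and the Jacobian count is unchanged.

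**Corollary 4.5.** *Let $f_0,\dots,f_m$ be convex on $\mathbb R^d$, with gradients that are $\bar L$-Lipschitz on $\mathbb R^d$ and bounded by $\bar G$ on $\mathcal X$. Suppose that the problem*
$$f^\star=\min\{f_0(x):\ x\in\mathcal X,\ f_i(x)\le0\text{ for }1\le i\le m\}$$
*is feasible and has a Lagrange multiplier whose $\ell_1$-norm is at most a known $Y$. Then a point $x\in\mathcal X$ with $f_0(x)\le f^\star+\varepsilon$ and $\max_{i\ge1}f_i(x)\le\varepsilon$ can be found within the bounds of Theorem 4.4, with $n=m+1$, $L=(Y+2)\bar L$, $G=(Y+2)\bar G$ and $G_0=0$.*

## 5. Solving the Proximal Subproblem with Feasible Queries

The points $w_k$ in Algorithm 1 may lie outside $\mathcal X$. When $f$ is available only on $\mathcal X$, we can instead use the basic step inside the accelerated method of Vladarean et al. (2023).

Iteration $k$ of that method makes one FO call at a point $z\in\mathcal X$. Given $x\in\mathcal X$, it then needs a point $u^+\in\mathcal X$ with
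$$m_z(u^+)+\beta_k\langle u^+-x,u^+-u\rangle\le m_z(u)+\eta_k\qquad\text{for all }u\in\mathcal X.\tag{9}$$
For $\beta_k=\frac{3L}{k+3}$ and $\eta_k=\frac{LD^2}{3(k+1)(k+2)}$, their Theorem 4.1 bounds the residual after $k$ iterations by $\frac{9LD^2}{(k+2)(k+3)}$. The hypotheses of that theorem are included in the next statement.

**Theorem 5.1.** *Let $F=F(u)$ be convex, monotone and subhomogeneous, the last meaning that $F(tu)\le tF(u)$ for $t\ge1$. Let each $f_i$ be convex with an $L_i$-Lipschitz gradient on $\mathcal X$, and put $L=F(L_1,\dots,L_n)$. Let Assumption 3 hold, and let $0<\varepsilon\le LD^2$. Then an $\varepsilon$-solution can be found with $O(\sqrt{LD^2/\varepsilon})$ FO calls, all at points of $\mathcal X$, and*
$$O\Big(\frac{LD^2}\varepsilon+n\sqrt{\frac{LD^2}\varepsilon}\,\ln\Big(2+\frac{GD+LD^2}\varepsilon\Big)\Big)$$
*LMO calls.*

For fixed $n,L,G,D$, the first term dominates as $\varepsilon\to0$. For large $n$, the second term reflects the cost of starting afresh at every Jacobian, which Theorem 4.4 avoids.

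## 6. Lower Bounds

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Fix $n\ge2$, $D,\varepsilon>0$, $L,G_0\ge0$ and $G\ge LD$. Consider a deterministic method that returns an $\varepsilon$-solution for every instance, in every dimension, that satisfies Assumptions 1–3 with these parameters. Then:*

*(a) On some instance it makes at least $c\mathcal T-1$ LMO calls, however many FO calls it uses.*

*(b) On some instance it makes at least $c\mathcal J-1$ FO calls, however many LMO calls it uses.*

The instances that force the last term of $\mathcal T$ have an affine inner mapping. That term is therefore already required, in the worst case, to answer a single call of (2) to accuracy $\varepsilon$.

## 7. Conclusion

When Jacobians can be queried anywhere, convex fully composite problems admit a method that is optimal for the FO oracle and the ordinary LMO simultaneously, in the sense of Theorem 6.1. The non-smoothness of the outer function adds to the LMO cost of smooth optimization instead of multiplying it.

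Our auxiliary problems are much heavier than a classical FW step, and we make no claim about running time. We also leave open whether $\mathcal J$ and $\mathcal T$ can be attained together for all $n$ with feasible queries, and whether there is an affine-invariant counterpart.

## References

- E. M. Chayti and M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. arXiv:2605.15350, 2026.
- N. Doikov and Yu. Nesterov. High-order optimization methods for fully composite problems. *SIAM J. Optim.*, 2022.
- I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
- E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.
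- J. Halbey, K. Welzel and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2026.
- C. Holloway. An extension of the Frank and Wolfe method of feasible directions. *Math. Program.*, 1974.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- L. Khachiyan. An inequality for the volume of inscribed ellipsoids. *Discrete Comput. Geom.*, 1990.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- G. Lan, E. Romeijn and Z. Zhou. Conditional gradient methods for convex optimization with general affine and nonlinear constraints. *SIAM J. Optim.*, 2021.
- G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
- A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
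- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Yu. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 1983.
- S. H. Tadinada, S. Pokutta and A. Walther. Abs-smooth Frank-Wolfe method: primal-dual analysis, heavy ball momentum, and inexact oracles. arXiv:2605.19828, 2026.
- S. Tarasov, L. Khachiyan and I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.
- K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.
- M.-L. Vladarean, N. Doikov, M. Jaggi and N. Flammarion. Linearization algorithms for fully composite optimization. *COLT*, 2023. arXiv:2302.12808.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Write $\Sigma=Z^2$ with $Z\succ0$. Up to a constant, the objective in (5) becomes
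$$\ln\det Z-\tfrac12\|Z\hat W^{1/2}\|_F^2-\sum_v\mu_v\|Z\hat v\|,$$
which is strictly concave in $Z$. For every $v$ we have $\hat W+\hat v\hat v^\top\succ0$. Hence the objective is at most $\ln\det Z-c_1\|Z\|_F+c_2$ for some constants with $c_1>0$, locally uniformly in $(\mu,W)$ on any fixed finite support. The maximizer therefore exists, is unique, and locally stays in a compact subset of the positive definite cone.

By Danskin's theorem, we may differentiate $U$ with the maximizer held fixed. Convexity and monotonicity hold because the objective is affine in $(\mu,W)$ and nonincreasing in $\mu$.

**(a)** For the lower bound, take $\Sigma=I$ and use $\|\hat v\|^2\le2$.

For the upper bound, let $\Sigma_{11}$ be the leading $d\times d$ block of $\Sigma$, and let $\sigma^2$ be its last diagonal entry. Since $\det\Sigma\le\sigma^2\det\Sigma_{11}$, the objective for $\mu=B\mathbf 1_0$ is at most
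$$\tfrac12\big(\ln\det\Sigma_{11}-\operatorname{tr}(W\Sigma_{11})+d\big)+\big(\ln\sigma+\tfrac12-B\sigma\big).$$
The first term is at most $-\frac12\ln\det W$. The second is negative because $B\ge1$.

**(b)** The maximizer satisfies
$$\Sigma^{-1}=\hat W+\sum_v\mu_v\frac{\hat v\hat v^\top}{\|\hat v\|_\Sigma}.\tag{10}$$
Let $C$ be the part of this sum over the points with $\|\hat v\|_\Sigma>1$, and let $\nu$ be their total weight. Then $\operatorname{tr}C\le2\nu$ and
$$\sum_v\mu_v\|\hat v\|_\Sigma\le|\mu|-\nu+\operatorname{tr}(C\Sigma).$$

If $C=0$, we are done. Otherwise $A=\hat W+C\succ0$, and $\Sigma\preceq A^{-1}$ by (10). Expanding $\|A^{-1/2}\hat W^{1/2}-A^{1/2}\|_F^2\ge0$ and using $\hat W^{1/2}\succeq\hat W$ gives
$$\operatorname{tr}(\hat WA^{-1})\ge2\operatorname{tr}\hat W^{1/2}-\operatorname{tr}A\ge\operatorname{tr}W-\operatorname{tr}C .$$
Therefore
$$\operatorname{tr}(C\Sigma)\le\operatorname{tr}(CA^{-1})=d+1-\operatorname{tr}(\hat WA^{-1})\le r+1+2\nu .$$
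The sum in question is at most $|\mu|+\nu+r+1\le3B$.

**(c)** For $0\le t\le\frac12$, let $W_t=(1-t)W+tW_1$, and let $\Sigma_t$ be the maximizer for $(\mu,W_t)$. Then
$$\frac{d}{dt}U(\mu,W_t)=\tfrac12\operatorname{tr}E_t,\qquad E_t=\Sigma_t^{1/2}(\hat W-\hat W_1)\Sigma_t^{1/2}.$$
Since $W-W_1\preceq I-W_1$, the matrix $E_t$ has at most $r$ positive eigenvalues. By (10), $\Sigma_t^{-1}\succeq(1-t)\hat W$, so each of them is at most $1/(1-t)$. Integrating gives
$$U(\mu,W_{1/2})\le U(\mu,W)+\tfrac r2\ln2 .$$

Next, (b) gives $\frac d{dt}U(t\mu,W_{1/2})\ge-3B/t$ for $0<t\le1$. By monotonicity,
$$U(\mu',W_{1/2})\le U(\mu/4,W_{1/2})\le U(\mu,W_{1/2})+3B\ln4 .$$
Finally, $\frac r2\ln2+3B\ln4\le5B$. ∎

### A.2. Proof of Theorem 3.2

The function $R$ is jointly convex, so $\Psi_V$ is convex. The smooth function $R(\alpha,\cdot)$ majorizes $\Psi_V$ and agrees with it at $y$. Hence $\Psi_V$ is differentiable at $y$, with gradient $-g$.

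**A dual description.** Writing the quadratic as a maximum, we have
$$\frac B\delta R(\alpha,y)=\max_{p\in\mathbb R^d,\ \Sigma\succ0}\Big\{B\sum_{w\in V}\alpha_w\big(\langle p,w-y\rangle-\|\hat w\|_\Sigma\big)-\tfrac12\|p\|_W^2+h_W(\Sigma)\Big\}.\tag{11}$$
The maximizer is unique, and it has $p=g/\delta$.

Call a pair $(a,\Sigma)$ with $a\in\mathbb R^{d+1}$ and $\Sigma\succ0$ *admissible for $V$* if $\langle a,\hat w\rangle\ge\|\hat w\|_\Sigma$ for all $w\in V$. Define
$$\mathcal D(a,\Sigma)=-B\langle a,\hat y\rangle-\tfrac12\operatorname{tr}\big(\hat W(aa^\top+\Sigma)\big)+\tfrac12\ln\det\Sigma+\tfrac{d+1}2 .$$
Writing $a=(p,s)$ and substituting in (11) shows that every admissible pair satisfies $\mathcal D(a,\Sigma)\le\frac B\delta\Psi_V(y)$.

Now let $(p,\Sigma)$ be the maximizer in (11) for the optimal $\alpha$. By Danskin's theorem and optimality on the simplex, $\alpha$ is supported on the minimizers of $\langle p,w\rangle-\|\hat w\|_\Sigma$ over $V$. Denote the minimum by $-s$, and put $a=(p,s)$. Then $(a,\Sigma)$ is admissible, with equality on the support of $\alpha$, and
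$$\mathcal D(a,\Sigma)=\tfrac B\delta\Psi_V(y).$$

By Lemma 3.1(b), $\langle p,\bar\alpha\rangle+s=\sum_w\alpha_w\|\hat w\|_\Sigma\le3$. The hypothesis on $v$ says that $\langle p,\bar\alpha-v\rangle\ge3$. Thus
$$\langle a,\hat v\rangle\le0.\tag{12}$$
In the same way, choose $(a',\Sigma')$ admissible for $V\cup\{v\}$ with $\mathcal D(a',\Sigma')=\frac B\delta\Psi_{V\cup\{v\}}(y)$.

**Two intermediate pairs.** Write $\Sigma=CC^\top$ and $\Sigma'=C\Lambda^2C^\top$, where $\Lambda$ is a positive diagonal matrix with smallest entry $\lambda$. Put
$$\bar a=\frac{a+a'}2,\qquad q=\frac{a'-a}2,\qquad\Gamma=C\Lambda C^\top,$$
$$\Sigma_1=C\Big(\frac{I+\Lambda}2\Big)^2C^\top,\qquad\Sigma_2=\Gamma+qq^\top .$$

Both $(\bar a,\Sigma_1)$ and $(\bar a,\Sigma_2)$ are admissible for $V$. Indeed, for $w\in V$ the triangle inequality gives
$$\|\hat w\|_{\Sigma_1}\le\tfrac12(\|\hat w\|_\Sigma+\|\hat w\|_{\Sigma'})\le\langle\bar a,\hat w\rangle .$$
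The Cauchy–Schwarz inequality gives
$$\|\hat w\|_\Gamma^2\le\|\hat w\|_\Sigma\|\hat w\|_{\Sigma'}\le\langle a,\hat w\rangle\langle a',\hat w\rangle=\langle\bar a,\hat w\rangle^2-\langle q,\hat w\rangle^2 .$$

Both $\Sigma_1$ and $\Gamma$ are at most $\frac12(\Sigma+\Sigma')$ in the semidefinite order. Hence, for $i=1,2$,
$$\bar a\bar a^\top+\Sigma_i\preceq\tfrac12(aa^\top+\Sigma)+\tfrac12(a'a'^\top+\Sigma').$$
Also, $\ln\det\Gamma$ is the average of $\ln\det\Sigma$ and $\ln\det\Sigma'$. Since $(a,\Sigma)$ maximizes $\mathcal D$ among the pairs admissible for $V$,
$$\mathcal D(a,\Sigma)\ge\mathcal D(\bar a,\Sigma_i)\ge\tfrac12\mathcal D(a,\Sigma)+\tfrac12\mathcal D(a',\Sigma')+\tfrac12\ln\frac{\det\Sigma_i}{\det\Gamma}.\tag{13}$$

If $\lambda\le\frac12$, then
$$\frac{\det\Sigma_1}{\det\Gamma}=\prod_j\frac{(1+\Lambda_{jj})^2}{4\Lambda_{jj}}\ge\frac{(1+\lambda)^2}{4\lambda}\ge\frac98 .$$

If $\lambda>\frac12$, then $\Gamma\preceq2\Sigma'$. By (12) and the admissibility of $(a',\Sigma')$, we have $\langle q,\hat v\rangle\ge\frac12\|\hat v\|_{\Sigma'}$. Hence
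$$\frac{\det\Sigma_2}{\det\Gamma}=1+\|q\|^2_{\Gamma^{-1}}\ge1+\frac{\langle q,\hat v\rangle^2}{\|\hat v\|_\Gamma^2}\ge\frac98 .$$

In both cases, (13) gives $\mathcal D(a,\Sigma)-\mathcal D(a',\Sigma')\ge\ln\frac98\ge\frac19$. ∎

### A.3. Proof of Lemma 4.1

Let $(\pi,c,W)$ be the average of the anchors $(\pi_i,c_i,W_i)$, $i=1,2$. Given $e$, put $e_i=W_iW^{-1}e$. Then
$$\tfrac12(e_1+e_2)=e,\qquad\tfrac12\sum_i\|e_i\|^2_{W_i^{-1}}=\|e\|^2_{W^{-1}}.$$
By convexity,
$$\varphi(\bar\pi+e)\le\tfrac12\sum_i\varphi(\bar\pi_i+e_i)\le c+\tfrac M2\|e\|^2_{W^{-1}} .$$
For (8), note that $\frac12(\bar\pi+x)$ is the midpoint of $y$ and $\bar\pi+(x-y)$. Apply convexity and the definition of an anchor. ∎

### A.4. Proof of Proposition 4.2

**Termination.** Step 2 has a solution, because $R$ is continuous and bounded below, and $b$ has compact sublevel sets on $\mathcal C_k$.

Since $\delta K^2\ge L$, we have $Q_k\ge\varphi$. Initially $b_0=c\ge\varphi(\bar\pi)$. By induction, every $\mathcal C_k$ lies in the epigraph of $\varphi$, and $b_k\ge\varphi(y_k)$. As $\delta B\ge M$, inequality (8) gives
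$$2\varphi^\star\le2\varphi\big(\tfrac12(\bar\pi+\bar\alpha_k)\big)\le c+\theta_k .\tag{14}$$
Together with Lemma 3.1(a), this bounds $\Phi$ from below, including at the intermediate solutions of step 2.

The first solution of step 2 in iteration $k$ has value at most $\Phi_k$. Each addition to $V$ lowers the optimal value by at least $\delta/(9B)$, by Theorem 3.2 with $(y,b)$ held fixed. Each round except the last lowers $\Phi$ by more than $\delta$. Hence the algorithm terminates.

**Accuracy.** Consider the final pass through steps 2 and 3 in iteration $k$. Write $\gamma=1/K$ and $m=m_{w_k}$, and let
$$\ell(y)=\Psi_V(y_{k+1})-\langle g,y-y_{k+1}\rangle$$
be the tangent of $\Psi_V$ at $y_{k+1}$. We need three facts about $\ell$.

First, $(y_{k+1},b_{k+1})$ minimizes the differentiable convex function $b+\Psi_V(y)$ over $\mathcal C_k$. It therefore also minimizes $b+\ell(y)$ there, and so
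$$\Phi_{k+1}\le Q_k(y)+\ell(y)\qquad\text{for all }y.\tag{15}$$

Second, $\ell(y_k)\le\Psi_V(y_k)\le R(\alpha_k,y_k)$ and $m(y_k)\le b_k$. Thus $(m+\ell)(y_k)\le\Phi_k$.

Third, the test in step 3 ensures that $\langle g,\bar\alpha_{k+1}-x^\star\rangle\le3\delta$. Since $\langle g,\bar\alpha_{k+1}-y_{k+1}\rangle\ge0$,
$$\begin{aligned}
\ell(x^\star)&=\tfrac\delta BU(B\alpha_{k+1},W)+\langle g,\bar\alpha_{k+1}-x^\star\rangle-\tfrac12\langle g,\bar\alpha_{k+1}-y_{k+1}\rangle\\
&\le\Phi_{k+1}-\theta_{k+1}+3\delta .
\end{aligned}\tag{16}$$

Apply (15) at $y=(1-\gamma)y_k+\gamma u_{k+1}$, for which $y-w_k=\gamma(u_{k+1}-u_k)$. Convexity of $m$, followed by strong convexity of the problem in step 4, gives
$$\begin{aligned}
\Phi_{k+1}&\le(1-\gamma)\Phi_k+\gamma\Big[(m+\ell)(u_{k+1})+\tfrac{\delta K}2\|u_{k+1}-u_k\|^2\Big]\\
&\le(1-\gamma)\Phi_k+\gamma(m+\ell)(x^\star)+\tfrac\delta2\big(\|u_k-x^\star\|^2-\|u_{k+1}-x^\star\|^2\big).
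\end{aligned}$$
Using $m(x^\star)\le\varphi^\star$ and (16), we obtain
$$\gamma(\theta_{k+1}-\varphi^\star-3\delta)\le(1-\gamma)(\Phi_k-\Phi_{k+1})+\tfrac\delta2\big(\|u_k-x^\star\|^2-\|u_{k+1}-x^\star\|^2\big).$$

Sum this over the last round, where $0\le\Phi_0-\Phi_K\le\delta$ and $\|u_0-x^\star\|\le1$. The smallest $\theta_k$ is then at most $\varphi^\star+5\delta$. By (14), the output has residual at most $\frac12(14\delta+5\delta)$.

**Oracle calls.** Let $\Omega$ be the total decrease of $\Phi$ over all rounds. There are at most $1+\Omega/\delta$ rounds and at most $9B\Omega/\delta$ additions to $V$.

The initial value of $\Phi$ is $c+\frac\delta BU(B\pi,W)$. The final value is at least $\theta+\frac\delta BU(B\alpha,W)-\delta$, where $\theta$ belongs to the returned iterate. By (14), $c-\theta\le2(c-\varphi^\star)\le28\delta$. Therefore
$$0<B(1+\Omega/\delta)\le30B+U(B\pi,W)-U(B\alpha,W)=\omega .$$
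Each iteration makes one FO call, and exactly one LMO call that adds no point. The totals are at most $K\omega/B$ and $K\omega/B+9\omega\le10\omega$, respectively. ∎

### A.5. Proof of Proposition 4.3

We have $\delta_s\ge\tau$ and $N\ge1+M/\tau\ge\sqrt{L/\tau}$. Hence $\delta_sB_s\ge M$, and the round length of stage $s$ satisfies $K_s\le1+\sqrt{L/\delta_s}\le B_s$. The sequence $B_s$ is increasing, and
$$\sum_{s=0}^SB_s\le(r+1)(S+1)+\frac N{1-\sqrt{7/8}}\le18N .$$

We claim that $(\pi_s,c_s,W_s)$ is an anchor with $c_s\le\varphi^\star+14\delta_s$. For $s=0$, this follows from (7) and $\varepsilon_0\le13\delta_0$. The next triple is the average of $(\pi_s,c_s,W_s)$ and the anchor $(\frac12(\pi_s+\alpha),\varphi(z)+\tau,W(z))$, so it is an anchor by Lemma 4.1. By Proposition 4.2,
$$c_{s+1}-\varphi^\star\le\tfrac12\big(14+\tfrac{19}2+1\big)\delta_s=14\delta_{s+1}.$$
This proves the claim. In particular, $\varphi(\bar\pi_S)\le c_S\le\varphi^\star+\varepsilon$.

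Put $U_s=U(B_s\pi_s,W_s)$, and let $\omega_s$ be the quantity of Proposition 4.2 for stage $s$. Since $B_{s+1}\pi_{s+1}\ge\frac14B_s\alpha$, Lemma 3.1(c) gives $U_{s+1}\le U(B_s\alpha,W_s)+5B_s$. Hence
$$\omega_s\le35B_s+U_s-U_{s+1}.$$
By Lemma 3.1(a), $U_0\le\frac r2\ln(1+\rho)\le N$ and $U_S\ge-2B_S$. Thus $\sum_s\omega_s=O(N)$, which bounds the number of LMO calls.

Finally,
$$\frac{K_s}{B_s}\le\frac{\sqrt{\delta_0}+\sqrt L}{N\sqrt\tau},\qquad\delta_0=O(\varepsilon+\varepsilon_0).$$
The stages therefore make $O(1+\sqrt{(L+\varepsilon_0)/\varepsilon})$ FO calls. The $S+1=O(\ln(2+\varepsilon_0/\varepsilon))$ calls that create anchors fit in the same bound. ∎

### A.6. Proof of Theorem 4.4 and Corollary 4.5

Let $q=G/(\sqrt n\,\varepsilon)$ and $\varepsilon_1=\varepsilon\max\{1,q\}$. Suppose that we have a feasible point with residual at most $\varepsilon_0\le G+G_0$. We first show that two runs find an $\varepsilon$-solution with $O(\mathcal T)$ LMO calls and $O(1+\sqrt{(L+\varepsilon_0)/\varepsilon})$ FO calls.

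If $\varepsilon_0>\varepsilon_1$, run Algorithm 2 with choice (I) and accuracy $\varepsilon_1$. Here $S=O(\ln(2+(G+G_0)/\varepsilon_1))$, so
$$N=O\Big(1+\frac L{\varepsilon_1}+\frac{(G+G_0)^2}{\varepsilon_1^2}\Big).$$
This is $O(\mathcal T)$, because $G^2/\varepsilon_1^2=n\min\{q^2,1\}\le n\ln(1+q^2)/\ln2$.

The residual is now at most $\min\{\varepsilon_0,\varepsilon_1\}$. If $q\le1$, we are done. Otherwise, run Algorithm 2 from the current point with choice (II) and accuracy $\varepsilon$. Now $\rho=196q^2$ and $S=O(\ln(2+q))$, so again $N=O(\mathcal T)$. Proposition 4.3 gives the FO bound for both runs.

We apply this procedure twice. The first application minimizes $m_{x_0}$, with $\varepsilon_0=G+G_0$. This objective satisfies Assumptions 1–3, and its inner mapping is affine and known after one FO call. No further FO calls are needed. The output $x_1$ satisfies
$$\varphi(x_1)\le m_{x_0}(x_1)+\tfrac L2\le m_{x_0}(x^\star)+\varepsilon+\tfrac L2\le\varphi^\star+\varepsilon+\tfrac L2 .$$
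The second application minimizes $\varphi$ from $x_1$, with $\varepsilon_0=\min\{G+G_0,\varepsilon+L/2\}$. It makes $O(\mathcal J)$ FO calls. This proves the theorem.

For the corollary, take $F(u)=u_0+(Y+1)\max\{0,u_1,\dots,u_m\}$. The assumptions hold with the stated constants. Put $\nu(x)=\max\{0,f_1(x),\dots,f_m(x)\}$. The multiplier gives $f_0(x)\ge f^\star-Y\nu(x)$ on $\mathcal X$, so $\varphi(x)\ge f^\star+\nu(x)$ there. Hence $\varphi^\star=f^\star$, and every $\varepsilon$-solution has $\nu(x)\le\varepsilon$ and $f_0(x)\le f^\star+\varepsilon$. ∎

### A.7. Proof of Theorem 5.1

We solve (9) for given $\beta,\eta>0$. Put $\delta=\eta/4$, $m=m_z$ and $p(u)=m(u)+\frac\beta2\|u-x\|^2$. Let $p^\star$ be the minimum of $p$ over $\mathcal X$.

The function $p$ is known on all of $\mathbb R^d$. It is fully composite with $n+1$ components, and it satisfies Assumptions 1–3 with $(L,G,G_0)$ replaced by $(\beta,G+\beta,0)$. By Theorem 4.4, we can find a $\delta$-solution for $p$ with
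$$O\Big(\frac\beta\eta+n\ln\Big(2+\frac{G+\beta}\eta\Big)\Big)\tag{17}$$
LMO calls and no new calls to $f$. Take this point as the origin, and set
$$B=n+1+\frac\beta\delta,\qquad W=\Big(I+\frac{G^2}{\delta^2}P_z\Big)^{-1},\qquad H=\delta BW^{-1}-\beta I .$$
Then $H\succ\frac{G^2}\delta P_z$. Consequently, for all $y$ and $e$,
$$m(y+e)\le m(y)+G\|P_ze\|\le m(y)+\delta+\tfrac12\|e\|_H^2 .\tag{18}$$

Starting from $V=\{0\}$, minimize
$$\Xi(\alpha,y)=m(y)+\tfrac\beta2\|\bar\alpha-x\|^2+\tfrac12\|\bar\alpha-y\|_H^2+\tfrac\delta BU(B\alpha,W)$$
over $\Delta_V\times\mathbb R^d$. Call the LMO at $g=\beta(\bar\alpha-x)+H(\bar\alpha-y)$. If its answer $v$ has $\langle g,\bar\alpha-v\rangle>3\delta$, add $v$ to $V$ and repeat.

For fixed $y$, completing the square shows that $\Xi(\cdot,y)$ equals $R(\cdot,y')$ plus a constant, for a point $y'$ with $g=\delta BW^{-1}(\bar\alpha-y')$. By Theorem 3.2, each repetition lowers $\min\Xi$ by at least $\delta/(9B)$.

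By Lemma 3.1(a), the initial minimum is at most $p^\star+\delta+\frac{\delta n}{2B}\ln(1+G^2/\delta^2)$. By the same lemma and (18), we always have $\Xi\ge p^\star-3\delta$. The number of repetitions is therefore bounded by (17).

At termination, put $e=\bar\alpha-y$. Optimality in $y$ gives $He\in\partial m(y)$. For $u\in\mathcal X$, inequality (18) then gives
$$m(u)\ge m(y)+\|e\|_H^2+\langle He,u-\bar\alpha\rangle\ge m(\bar\alpha)-\delta+\langle He,u-\bar\alpha\rangle .$$
It follows that
$$m(\bar\alpha)-m(u)+\beta\langle\bar\alpha-x,\bar\alpha-u\rangle\le\delta+\langle g,\bar\alpha-u\rangle\le4\delta=\eta .$$
Thus $u^+=\bar\alpha$ satisfies (9).

The outer method needs $O(\sqrt{L/\varepsilon})$ iterations. In these iterations, $\beta_k/\eta_k=O(k+1)$, $\beta_k\le L$ and $\eta_k=\Omega(\varepsilon)$. Summing (17) proves the theorem. ∎

### A.8. Proof of Theorem 6.1

**(a)** Suppose that the method always makes at most $T$ LMO calls. Its output must lie in the convex hull of $x_0$ and the LMO answers. Indeed, replacing $\mathcal X$ by this hull gives an admissible instance on which the same answers are valid, and the output must be feasible there too.

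*Sparsity bounds.* We use the simplex construction of Jaggi (2013) and Lan (2013). Let $d=2(T+1)$, and let $\mathcal X$ be the standard simplex in $\mathbb R^d$ scaled by $1/\sqrt2$, with center $\bar x$. Let $x_0$ and all LMO answers be vertices. The output $x$ has at most $d/2$ nonzero entries, so $\|x-\bar x\|^2\ge1/(2d)$. Consider three objectives, padding $f$ with zero components where needed.

- The objective $\frac L2\|x-\bar x\|^2$, with $F(u,x)=u_1$, is admissible because $G\ge L$.
- The objective $F(u,x)=G_0\|x-\bar x\|$ is admissible.
- The objective given by $F(u,x)=G\|u\|$ and $f(x)=x-\bar x$ is admissible if $d\le n$.

Each has optimal value zero. They yield, respectively,
$$T+1\ge\frac L{8\varepsilon},\qquad T+1\ge\frac{G_0^2}{4\varepsilon^2},\qquad T+1\ge\min\Big\{\frac n2,\frac{G^2}{4\varepsilon^2}\Big\}.\tag{19}$$

*The logarithmic bound.* We adapt the nested-box resisting oracle of Nemirovski and Yudin (1983) to support functions. Let $k=n-1$ and $m=\lceil T/k\rceil$. For sign vectors $\sigma_1,\dots,\sigma_{m+1}\in\{\pm1\}^k$ to be chosen, put
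$$w_0=0,\qquad w_j=w_{j-1}+4^{-j}\sigma_j,\qquad h_j=-\tfrac37\,8^{-j}.$$

For $0\le j\le m+1$, the *points of level $j$* are
$$(a,b)=\big(a,\ h_j-\langle a,w_j\rangle\big)\in\mathbb R^k\times\mathbb R,\qquad a\in\{\pm2^{-j}e_1,\dots,\pm2^{-j}e_k\},$$
where $e_1,\dots,e_k$ is the standard basis. Let $\mathcal X$ be the convex hull of all these points. Its diameter is at most $3$. Let $x_0$ be a point of level $0$.

The maximum of $\langle w,a\rangle+b$ over level $j$ is
$$\psi_j(w)=h_j+2^{-j}\|w-w_j\|_\infty .$$
If $\|w-w_j\|_\infty\ge4^{-j}$, then $\|w-w_{j+1}\|_\infty\ge4^{-j-1}$ and
$$\psi_{j+1}(w)-\psi_j(w)\le\tfrac38\,8^{-j}+\tfrac18\,8^{-j}-2^{-j-1}\|w-w_j\|_\infty\le0 .$$
By induction, no later level then improves on level $j$ for this $w$.

Write an LMO query as the maximization of $\langle w,a\rangle+tb$. If $t\le0$, a point of level $0$ is optimal, since that level has the smallest $b$ and contains $a=\pm e_i$ for every $i$. Otherwise, normalize so that $t=1$. We answer these queries in phases of $k$ queries each, and phase $j\ge1$ fixes $\sigma_j$.

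Given a query $w$ in phase $j$, take an unfixed coordinate $i$ that maximizes $|w^{(i)}-w_{j-1}^{(i)}|$. Fix $\sigma_j^{(i)}$ so that
$$|w^{(i)}-w_j^{(i)}|=|w^{(i)}-w_{j-1}^{(i)}|+4^{-j}.$$
Whatever the remaining signs are, $\|w-w_j\|_\infty$ is at least $4^{-j}$ and is attained at a fixed coordinate. The best already determined point of level at most $j$ is therefore a valid answer. After the method stops, fix the remaining signs arbitrarily. All answers have level at most $m$.

Take $f$ to be the identity on $\mathbb R^n$, and let $\varphi(a,b)=\|a\|_1-b$, which is $\sqrt n$-Lipschitz. For $j<m$,
$$\psi_j(w_m)\le h_j+\tfrac13\,8^{-j}\le h_{j+1}\le h_m,$$
and $\psi_m(w_m)=h_m$. Since $\|w_m\|_\infty\le1$, the output satisfies
$$\varphi(a,b)\ge-\langle w_m,a\rangle-b\ge-h_m .$$
On the other hand, $\mathcal X$ contains $(0,h_{m+1})$, the midpoint of two points of level $m+1$. The residual is thus at least $h_{m+1}-h_m=\frac38\,8^{-m}$.

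Scale $\mathcal X$ by $1/3$ and multiply $\varphi$ by $G/\sqrt n$. The instance becomes admissible, so $\varepsilon\ge8^{-m-1}G/\sqrt n$. With $q=G/(\sqrt n\,\varepsilon)$, this gives
$$T\ge(n-1)(\log_8q-2).$$
For $q\ge8^3$, the right-hand side is $\Omega(n\ln(1+q^2))$. For $q<8^3$, the last inequality in (19) gives $T+1=\Omega(n\ln(1+q^2))$. Combining this with the rest of (19) yields $T+1\ge c\mathcal T$.

**(b)** We use the following classical result (Nemirovski and Yudin, 1983; Nemirovski, 1992). There is an absolute constant $c'>0$ such that every deterministic method making $J$ first-order calls has residual at least $c'LR^2/(J+1)^2$ on some convex quadratic, in sufficiently high dimension. This quadratic has an $L$-Lipschitz gradient and an unconstrained minimizer of norm at most $R$.

Apply this with $R=\frac12$. Let $\mathcal X$ be the ball of radius $\frac12$ around $x_0=0$, let $F(u,x)=u_1$, and let $f_1$ be the quadratic, with all other components zero. The LMO of this known ball gives no information about $f$. The instance is admissible because $\|\nabla f_1\|\le L\le G$ on $\mathcal X$. Hence $J+1\ge c\mathcal J$. ∎
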